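# On the Price of Mobility in Byzantine Robust Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Defenses against Byzantine workers in distributed learning rely on each worker's history, and hence on the assumption that the same workers stay faulty. We determine what is lost when the faults move. Each of $n$ workers computes $T$ stochastic gradients of variance $\sigma^2$. An adversary controls at most $f$ workers at a time, with $f/n$ bounded away from $1/2$, and breaks into workers at most $K$ times in total.

We show that the faults add $K\sigma^2/(nT)$ to the minimax squared gradient norm for smooth non-convex losses. For convex losses on a domain of diameter $D$, they add $\sigma D\sqrt{K/(nT)}$ to the minimax excess loss. The only other terms are the fault-free rate and the known error floor due to heterogeneous data. The lower bounds use only poisoned samples, and the upper bounds are attained in polynomial time against arbitrary messages. They match up to constants whenever $f\ge\log(eT)$ or $K/f\le T^{0.99}$, and up to one logarithm otherwise.

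## 1 Introduction

In distributed machine learning, a server trains a model with the help of $n$ workers. Worker $i$ can sample stochastic gradients of a local loss $Q^{(i)}$, and the server seeks to minimize
$$Q(x):=\frac1n\sum_{i=1}^nQ^{(i)}(x).$$
Some workers may report wrong gradients. Most of the theory fixes these workers once and for all. We study faults that move from one worker to another.

### 1.1 Background: robustness through history

Suppose that a fraction $\delta=f/n$ of the workers is faulty. A faulty worker can hide a bias inside the noise of a single round. As a result, methods that ignore who sent what in earlier rounds stall at an error of order $\delta\sigma^2$ [10]. Convergent methods accumulate each worker's reports, through running sums [1, 2] or momentum [3, 10, 11]. For an $L$-smooth loss with initial gap $\Delta$ and heterogeneity $\zeta$, momentum methods reach a squared gradient norm whose leading terms are
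$$\sqrt{\frac{L\Delta\sigma^2(\delta+1/n)}{T}}+\delta\zeta^2. \tag{1}$$

### 1.2 Mobile threats

Machines fail, get compromised and get repaired. Cryptography models this with a *mobile adversary* [15], which holds at most $f$ workers at any time but may release some and capture others. We call each capture a *break-in* and distinguish two threats.

1. **Mobile Byzantine failure.** A captured worker sends arbitrary messages.
2. **Mobile data poisoning.** A captured worker follows the protocol, but the adversary replaces its samples.

Under either threat, every worker may eventually have a contaminated history. A worker that lied earlier may also be needed later, so the server cannot exclude suspects permanently.

### 1.3 Static vs mobile faults

The closest work is by Dorfman, Yehya and Levy [7]. Their method, DynaBRO, converges when the number of rounds with identity changes is sublinear. With $O(\sqrt T)$ such rounds, it nearly matches the known static rate. Their analysis of changing identities assumes homogeneous data and almost surely bounded noise. As in (1), their leading term does not vanish as $n$ grows with $\delta$ fixed. To our knowledge, no lower bound in terms of the number of changes is known. This leaves a basic question open:

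> *What is the best achievable rate, as a function of how much the adversary moves?*

### 1.4 Main results

Let $K$ bound the number of break-ins. We allow heterogeneous data and assume only bounded variance. Outside the corner described in Section 1.6, we obtain the following minimax rates, which are the same for both threats.

1. **Smooth non-convex losses.** The minimax value of $\mathbb E\|\nabla Q(\hat x)\|^2$ has the order of
$$\frac{L\Delta}{T}+\sqrt{\frac{L\Delta\sigma^2}{nT}}+\frac{K\sigma^2}{nT}+\delta\zeta^2, \tag{2}$$
or of the trivial bound $L\Delta$ if that is smaller. The algorithm does not need to know $K$.

2. **Convex losses.** For a loss with smooth part $L$ and non-smooth part $M$, the minimax excess loss has the order of
$$\frac{LD^2}{T^2}+\frac{MD}{\sqrt T}+\sigma D\sqrt{\frac{K}{nT}}+\zeta D\sqrt\delta. \tag{3}$$

If the faulty set changes at most $S$ times, both the upper and the lower bounds hold with $K=f(S+1)$.

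To interpret the rates, take $\zeta=0$ and $n\le T$, and treat $\delta$ and the loss and noise parameters as constants. The non-convex rate is then $(nT)^{-1/2}+(S+1)/T$. The fault-free rate survives exactly up to $S\asymp\sqrt{T/n}$. The weaker rate $T^{-1/2}$ survives exactly up to $S\asymp\sqrt T$. The convex rate is $\sqrt{(S+1)/T}$, so any unbounded number of changes degrades it.

### 1.5 Key elements of our proof

The lower bound builds on the static construction of Farhadkhani, Guerraoui, Gupta and Pinot [8], in which poisoned workers imitate a distribution with rare large values, or *spikes*. Over a long horizon, some round may contain more than $f$ spikes, and the adversary cannot imitate that round. We therefore put spikes in both hypotheses. We couple their numbers so that, with high probability, they differ by at most $f$ in every round.

The upper bounds rest on aggregation rules that are accurate on *every* time interval in which most workers agree, regardless of what came before. Each such interval contributes a bounded total error, whatever its length. The error analysis then reduces to counting intervals. A new interval is needed only after $\Omega(f)$ break-ins, or after the noise or heterogeneity has used up a fixed budget.

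### 1.6 Limits of the characterization

Our lower bound has $\chi K$ in place of $K$, where
$$\chi:=\min\left\{1,\ \max\left\{\frac fn,\ \frac{f\log^2(efT/K)}{\log(eT)}\right\}\right\}. \tag{4}$$
This factor is bounded below by an absolute constant if $f\ge\log(eT)$ or $K/f\le T^{0.99}$, and it is always at least $1/\log(eT)$. A gap remains only when fewer than logarithmically many faulty workers move $T^{1-o(1)}$ times. We do not close that gap.

### 1.7 Other related work

A round in [7] contains a random number of gradient evaluations, and the rounds charged to the adversary are those during which identities change. We measure time in gradient evaluations and charge every change. This makes the adversary's budget independent of the algorithm, as a minimax statement requires.

For static faults and Polyak–Łojasiewicz losses, [8] shows that Byzantine-robust methods are optimal against poisoning, up to the condition number. Shi et al. [17] show that (1) is optimal when the server sees each round only through a worst-case robust aggregator. Our server lies outside that class, so (2) does not contradict their bound.

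Kane, Diakonikolas, Xiao and Liu [9] apply the spectral filter of robust statistics [6] to concatenated histories, with a fixed faulty set and a $\log T$ loss. We use this idea too, adding restarts and a matrix completion step that is an instance of Parrott's theorem [16]. Our convex method monitors the running sums introduced in [1].

### 1.8 Paper organization

Section 2 defines the model and Section 3 gives the lower bound. Sections 4 and 5 treat non-convex losses, and Section 6 treats convex losses. Section 7 lists open problems. The appendices contain all deferred proofs.

## 2 Problem Statement and Assumptions

In round $t\in[T]$ the server broadcasts a point $x_t$. Each worker $i$ draws a fresh independent sample from its own distribution and computes a stochastic gradient $g^i_t$ with conditional mean $\nabla Q^{(i)}(x_t)$.

The adversary sees the past and all current samples. It then picks a set $F_t$ with $|F_t|\le f$. The server receives vectors $\tilde g^i_t$, where $\tilde g^i_t=g^i_t$ for $i\notin F_t$. With $F_0=\emptyset$, we require
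$$\sum_{t=1}^T|F_t\setminus F_{t-1}|\le K.$$
Throughout, $1\le f\le K\le fT$, and $n\ge(2+\nu)f$ for a constant $\nu\in(0,1]$.

**Assumption 1 (Noise and heterogeneity).** Each $g^i_t$ has conditional variance at most $\sigma^2$, where $\sigma>0$. For all $x$, we have $\frac1n\sum_i\|\nabla Q^{(i)}(x)-\nabla Q(x)\|^2\le\zeta^2$.

**Assumption 2 (Non-convex case).** The gradient $\nabla Q$ is $L$-Lipschitz on $\mathbb R^d$, and the given starting point satisfies $Q(x_1)-\inf Q\le\Delta$.

**Assumption 3 (Convex case).** The loss $Q$ is convex on a compact convex set $\mathcal X$ of diameter $D$, with subgradient $\nabla Q$. For $x,y\in\mathcal X$,
$$Q(y)\le Q(x)+\langle\nabla Q(x),y-x\rangle+\tfrac L2\|y-x\|^2+M\|y-x\|.$$

**Notation.** We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $\nu$. Set
$$h:=\lfloor\nu f/8\rfloor,\qquad p:=f+2h,\qquad\alpha:=\nu/6.$$
Then $h+1>\nu f/8$, $p\le2f$ and $n-2p\ge\alpha n$.

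For vectors $y^1,\dots,y^n$, let $\bar y_H$ be their average over $H\subseteq[n]$ and $\bar y$ their overall average. If $H\subseteq H'\subseteq[n]$ and $|H|\ge\max\{n-3p,\alpha n/2\}$, then
$$\left\|\frac{\mathbf 1_H}{|H|}-\frac{\mathbf 1_{H'}}{|H'|}\right\|^2=\frac1{|H|}-\frac1{|H'|}\lesssim\frac f{n^2}. \tag{5}$$

The trimmed mean $\mathrm{TM}$ discards the $p$ largest and $p$ smallest values in each coordinate and averages the rest. By [3, Proposition 2], every $H$ of size $n-p$ satisfies
$$\|\mathrm{TM}(y)-\bar y_H\|^2\le\frac{6p}{n-2p}\Big(1+\frac p{n-2p}\Big)\frac1{|H|}\sum_{i\in H}\|y^i-\bar y_H\|^2.$$
Hence, for every vector $\mu$,
$$\|\mathrm{TM}(y)-\bar y_H\|^2\lesssim\frac f{n^2}\sum_{i\in H}\|y^i-\mu\|^2. \tag{6}$$

In the upper bounds we assume $\sigma\ge\zeta$. This loses nothing: since $f\ge1$ and $K\le fT$, replacing $\sigma$ by $\max\{\sigma,\zeta\}$ changes (2) and (3) by at most a constant factor.

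## 3 Lower Bound with Mobile Data Poisoning

The following bound holds even if the server sees all samples after poisoning. It therefore covers any processing by the workers, including momentum.

**Theorem 1.** *Let $\chi$ be as in (4). There is an absolute constant $c>0$ with the following property. For every randomized algorithm, each bound below holds for some one-dimensional problem satisfying Assumption 1 and some poisoning adversary that uses at most $K/f$ successive faulty sets.*

*(a) Under Assumption 2,*
$$\mathbb E\|\nabla Q(\hat x)\|^2\ge c\min\Big\{L\Delta,\ \frac{\chi K\sigma^2}{nT}+\delta\zeta^2\Big\}.$$

*(b) Under Assumption 3,*
$$\mathbb EQ(\hat x)-\min Q\ge cD\Big(\sigma\sqrt{\frac{\chi K}{nT}}+\zeta\sqrt\delta\Big).$$

*Proof sketch.* Take $\chi=1$. Each sample is zero, except for a spike of size about $\sigma/\sqrt\pi$ that occurs with probability $\pi\asymp K/(nT)$. By adding $O(K)$ spikes, the adversary doubles the apparent spike rate. This shifts the apparent mean by about $\sigma\sqrt{K/(nT)}$. Appendix A shows how to do so while holding at most $f$ workers at a time.

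The other terms of (2) and (3) are necessary even without faults, in high enough dimension. For $\epsilon\le c\sqrt{L\Delta}$, reaching $\mathbb E\|\nabla Q\|\le\epsilon$ takes $\Omega(L\Delta\sigma^2/\epsilon^4)$ stochastic gradients [4]. It takes $\Omega(L\Delta/\epsilon^2)$ query points even with exact gradients [5]. A protocol uses $nT$ gradients at $T$ points, which gives the first two terms of (2). In the convex case, $T$ exact queries leave an error of $\Omega(LD^2/T^2+MD/\sqrt T)$ [14, 19].

## 4 Upper Bound with Mobile Byzantine Failure

### 4.1 Algorithm Description

The server keeps its query point fixed for a *block* of $B$ rounds. Here $B$ is the largest power of two not exceeding
$$\max\left\{1,\ \min\left\{T,\ \sigma\sqrt{T/(nL\Delta)},\ \sigma^2/\zeta^2\right\}\right\}.$$
Set
$$R:=\lfloor T/B\rfloor,\qquad s:=\sigma/\sqrt B,\qquad\rho:=s\sqrt\delta,$$
and note that $\zeta\le s$. For this algorithm, $x_r$ denotes the point used in block $r$. The rows of $Y_r\in\mathbb R^{n\times d}$ are the workers' average messages in that block. For an interval $J$ of blocks, $Y_J$ is the horizontal concatenation of the matrices $Y_r$, $r\in J$.

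The server combines two estimates of $\mu_r:=\nabla Q(x_r)$. The *anchor* is coarse but tolerates any number of break-ins. The *tracker* uses history and is accurate while the adversary moves slowly. The constants $C_1,C_2$ below are given by Lemma 2.

**The anchor.** For each $m\in\{1,2,4,\dots,B\}$, split the block into $m$ equal intervals. On each interval, apply $\mathrm{TM}$ to the workers' average messages. Among the resulting $m$ points, let $\hat c_m$ be one that is the center of the smallest ball containing more than $m/2$ of them [14].

Set $c_B=\hat c_B$. For $m=B/2,\dots,1$, let $c_m$ be the projection of $\hat c_m$ onto the ball with center $c_{2m}$ and radius $C_1\rho\sqrt m$. The anchor is $\mathrm{anc}_r:=c_1$. This comparison across scales follows Lepski's method [13], and [7] uses a related safeguard.

**The tracker.** Let $V:=\{u\in\mathbb R^n:\sum_iu_i=0\}$, and let $V_A$ consist of the vectors in $V$ supported on $A$. For a matrix $Y$ with rows $y^i$, define its *spread* on $A$ by
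$$\mathrm{spr}_A(Y):=\max_{u\in V_A,\ \|u\|\le1}\|Y^\top u\|^2.$$
This is the top eigenvalue of the scatter matrix $\sum_{i\in A}(y^i-\bar y_A)(y^i-\bar y_A)^\top$. Set
$$\lambda:=2400ns^2/\nu,\qquad\beta:=\alpha/3,\qquad\Lambda:=6\lambda/(\alpha\beta^2).$$

The tracker runs in *epochs*. Each epoch starts with weights $w_i=1$ and the quadratic form $P(u)=2\Lambda\|u\|^2$ on $V$. The active set is always $A=\{i:w_i\ge\beta\}$. In block $r$, let $Y$, with rows $y^i$, concatenate the inputs of the current epoch, including $Y_r$.

1. **Filter.** While $\mathrm{spr}_A(Y)>\Lambda$, repeat the following.
   - Take a top unit eigenvector $v$ of the scatter matrix of $A$.
   - Let $\tau_i$ be the squared distance from $\langle y^i,v\rangle$ to a median of all $n$ such projections.
   - For $i\in A$, multiply $w_i$ by $1-\tau_i/\max_{j\in A}\tau_j$.
   - If $\sum_i(1-w_i)>(1+\beta)p$, raise an *alarm*: output nothing, and start a new epoch at block $r+1$.
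2. **Complete.** Let $\Pi$ be the $P$-orthogonal projection of $V$ onto $V_A$. Fix $j\in A$, and define $X_r$ to have rows $X^i_r=Y^j_r+Y_r^\top\Pi(e_i-e_j)$.
3. **Output.** Return the average $\mathrm{trk}_r$ of all $n$ rows of $X_r$. Replace $P(u)$ by $P(u)-\|X_r^\top u\|^2$.

Each filtering step sets a weight to zero, so an epoch has at most $n$ such steps. The whole procedure uses polynomially many linear-algebra operations.

> **Algorithm 1.** For $r=1,\dots,R$:
> 1. Broadcast $x_r$ for $B$ rounds, and run the anchor and the tracker.
> 2. If there is an alarm, set $\hat g_r=\mathrm{anc}_r$. Otherwise, let $\hat g_r$ be the projection of $\mathrm{trk}_r$ onto the ball with center $\mathrm{anc}_r$ and radius $2C_2\rho$.
> 3. Set $x_{r+1}=x_r-\hat g_r/L$.
>
> Output a point $\hat x$ chosen uniformly from $x_1,\dots,x_R$.

### 4.2 Formal Statement

**Theorem 2.** *Under Assumptions 1 and 2, against every Byzantine adversary with at most $K$ break-ins, Algorithm 1 satisfies*
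$$\mathbb E\|\nabla Q(\hat x)\|^2\lesssim\frac{L\Delta}T+\sqrt{\frac{L\Delta\sigma^2}{nT}}+\frac{K\sigma^2}{nT}+\delta\zeta^2.$$

The starting point already has $\|\nabla Q(x_1)\|^2\le2L\Delta$. Together with Section 3, this gives the following.

**Corollary 1.** *Suppose $f\ge\log(eT)$ or $K/f\le T^{0.99}$. Under either threat, the minimax squared gradient norm over all dimensions has the order of the minimum of $L\Delta$ and (2).*

## 5 Roadmap to Proving Theorem 2

The four lemmas of this section are proved in Appendix B.

**The tracker recovers from any past.** The first lemma is deterministic and assumes nothing about the inputs outside $J$.

**Lemma 1.** *The form $P$ is always positive definite. Suppose an interval $J$ and a set $H$ of $n-p$ workers satisfy $\mathrm{spr}_H(Y_J)\le\lambda$. Then $J$ contains at most one alarm, and*
$$\sum_{r\in J,\ \text{no alarm}}\|\mathrm{trk}_r-\bar Y_{r,H}\|^2\lesssim\rho^2.$$

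**The anchor limits the damage of a burst.** Let $K_r$ be the number of break-ins in block $r$. The anchor's squared error grows only linearly in $K_r$, so our bound does not depend on how the adversary distributes its break-ins.

**Lemma 2.** *There are constants $C_1,C_2$ depending only on $\nu$, and variables $Z_r\ge0$ with $\mathbb EZ_r^2\lesssim s^2/n$, such that*
$$\|\mathrm{anc}_r-\mu_r\|\le C_2\left(\rho\sqrt{1+K_r/f}+Z_r\right).$$

**A potential for the noise.** The workers' noise histories are dependent through the iterates, and they have only two moments. We control them with a potential. Let $\psi:=64ns^2$. For a positive semidefinite $n\times n$ matrix $G$, define
$$\Psi(G):=\psi\log\Big(2^{-n}\sum_{u\in\{\pm1\}^n}e^{u^\top Gu/\psi}\Big).$$

**Lemma 3.**

*(a) If $E$ has independent centered rows with second moments at most $s^2$, then $\mathbb E\Psi(G+EE^\top)\le\Psi(G)+\psi$.*

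*(b) Every $u\in[-1,1]^n$ satisfies $u^\top Gu\le\Psi(G)+\psi\|u\|^2$.*

*(c) There are $d_i\ge0$ with $\sum_id_i\le2\Psi(G)$ and $G\preceq2\psi I+\mathrm{Diag}(d_1,\dots,d_n)$.*

**Counting intervals.** Let $E_r$ be the matrix whose $i$th row is the average of the clean noise $g^i_t-\nabla Q^{(i)}(x_r)$ over block $r$. Its average row satisfies $\mathbb E\|\bar E_r\|^2\le s^2/n$.

**Lemma 4.** *The blocks can be partitioned into exceptional single blocks and calm intervals, whose expected total number is $\lesssim(R+K)/f+R\zeta^2/s^2$. Each calm interval $J$ contains at most $h$ break-ins and has a set $H$ of $n-p$ workers with*
$$\mathrm{spr}_H(Y_J)\le\lambda,\qquad\sum_{r\in J}\|\bar Y_{r,H}-\mu_r-\bar E_r\|^2\lesssim\rho^2.$$

**Final step.** By Lemma 2, every block satisfies
$$\|\hat g_r-\mu_r\|^2\lesssim\rho^2(1+K_r/f)+Z_r^2.$$
We use this bound for exceptional blocks and for alarms.

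Every other block has $K_r\le f$, so $\mu_r$ lies within $C_2Z_r$ of the ball in Algorithm 1. Projections are nonexpansive, and hence $\|\hat g_r-\mu_r\|\le\|\mathrm{trk}_r-\mu_r\|+C_2Z_r$. Apply Lemma 1 to each calm interval of Lemma 4 and sum:
$$\mathbb E\sum_r\|\hat g_r-\mu_r\|^2\lesssim\rho^2\Big(\frac{R+K}f+\frac{R\zeta^2}{s^2}\Big)+\frac{Rs^2}n\lesssim\frac{(R+K)s^2}n+R\delta\zeta^2.$$

Smoothness gives
$$2L\big(Q(x_{r+1})-Q(x_r)\big)\le-\|\mu_r\|^2+\|\hat g_r-\mu_r\|^2.$$
Summing over $r$ and using $RB\ge T/2$, we get
$$\mathbb E\|\nabla Q(\hat x)\|^2\lesssim\frac{L\Delta B}T+\frac{\sigma^2}{nB}+\frac{K\sigma^2}{nT}+\delta\zeta^2.$$
By the choice of $B$, the first two terms are
$$\lesssim\frac{L\Delta}T+\sqrt{\frac{L\Delta\sigma^2}{nT}}+\frac{\sigma^2}{nT}+\frac{\zeta^2}n.$$
Since $K\ge f\ge1$, Theorem 2 follows. ∎

## 6 Convex Losses

### 6.1 Algorithm Description

We use Lan's accelerated method [12], with one step per round. Let $a_t=t/T$ and $W_t=\sum_{k\le t}a_k$. Starting from $v_0=y_0\in\mathcal X$, set
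$$x_t=\frac{W_{t-1}y_{t-1}+a_tv_{t-1}}{W_t},\qquad v_t=\mathrm{Proj}_{\mathcal X}(v_{t-1}-\gamma a_t\hat g_t),\qquad y_t=\frac{W_{t-1}y_{t-1}+a_tv_t}{W_t}.$$

Put $u_t=(v_{t-1}-v_0)/D$. For a sequence of vectors $w=(w_t)$ and an interval $I$, define
$$N_I(w):=\Big(\sum_{t\in I}\|w_t\|^2\Big)^{1/2}+\max_{J\subseteq I}\left(\Big\|\sum_{t\in J}a_tw_t\Big\|+\Big|\sum_{t\in J}a_t\langle w_t,u_t\rangle\Big|\right),$$
where $J$ ranges over intervals. This is a seminorm, and it does not increase when $w$ is set to zero outside a subinterval. The parameters are
$$\ell:=\left\lfloor\min\Big\{\frac{fT}K,\frac{\sigma^2}{\zeta^2}\Big\}\right\rfloor,\qquad\Gamma:=2\sigma\sqrt{\frac{n\ell}{h+1}},\qquad\gamma:=\min\Big\{\frac T{4L},\frac D{\sqrt T(M+\sigma\sqrt\delta)}\Big\}.$$

> **Algorithm 2.** Run the updates above and output $y_T$. Compute $\hat g_t$ as follows, with the first epoch starting at round 1.
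> 1. Let $I$ be the current epoch up to and including round $t$.
> 2. Let $A_t$ be the set of workers $i$ such that $N_I(\tilde g^i-\tilde g^j)\le\Gamma$ for at least $n-p$ workers $j$.
> 3. If $|A_t|\ge n-p$, let $\hat g_t$ be the average message of $A_t$. Otherwise raise an alarm, set $\hat g_t=\mathrm{TM}(\tilde g_t)$, and start a new epoch at round $t+1$.

### 6.2 Formal Statement

**Theorem 3.** *Under Assumptions 1 and 3, against every Byzantine adversary with at most $K$ break-ins, Algorithm 2 satisfies*
$$\mathbb EQ(y_T)-\min Q\lesssim\frac{LD^2}{T^2}+\frac{MD}{\sqrt T}+\sigma D\sqrt{\frac K{nT}}+\zeta D\sqrt\delta.$$

By Section 3, this rate is minimax under the condition of Corollary 1. The proof, in Appendix C, uses the following counterpart of Lemma 1.

**Lemma 5.** *Suppose an interval $J$ and a set $H$ of $n-p$ workers satisfy $N_J(\tilde g^i-\tilde g^j)\le\Gamma$ for all $i,j\in H$. Then $J$ contains at most one alarm. Every subinterval $J'\subseteq J$ without an alarm satisfies*
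$$N_{J'}\Big(\hat g-\frac1{|H|}\sum_{i\in H}\tilde g^i\Big)\le\frac{10p\Gamma}n.$$

## 7 Concluding Remarks & Open Problems

In both rates, the adversary's movements act like a gradient bias of size $\sigma\sqrt{K/(nT)}$. Outside the corner of Section 1.6, poisoned samples already produce this bias, and arbitrary messages do no more harm.

Three questions remain. The first is whether the true rate contains a factor like $\chi$. The second is whether the convex rate can be attained without knowing $K$. The third concerns almost surely bounded noise. Our upper bounds apply there, but our lower bound uses large spikes, so a better dependence on a small $\delta$ may be possible.

## Appendix A: Proof of Theorem 1

**Reduction to two scenarios.** Consider two scenarios with real samples $z$. Suppose the clean sample means, averaged over the workers, are $m_0$ and $m_1=m_0+g$, with $g\ge0$. Suppose also that the laws of the $nT$ observed samples are within total variation distance $1/4$.

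For (a), scale the samples down if necessary so that $g^2\le2L\Delta$. Use the loss $Lx^2/2+(z-m_0)x$ with $x_1=0$. At every $x$, the squared gradients in the two scenarios sum to at least $g^2/2$. The two risks therefore sum to at least $3g^2/8$.

For (b), use the loss $(z-(m_0+m_1)/2)x$ on $[-D/2,D/2]$. The two excess losses sum to $gD/2$ at every $x$, so the risks sum to at least $3gD/8$.

It now suffices to construct one pair of scenarios with $g^2=\delta\zeta^2$ and another with $g^2=\Omega(\chi K\sigma^2/(nT))$.

**Heterogeneity.** This case is standard [11]. In scenario 0, all samples are zero. In scenario 1, $f$ workers have the constant sample $\zeta/\sqrt\delta$, which a static adversary replaces by zero, and all other samples are zero. Assumption 1 holds, the observations coincide, and $g=\zeta\sqrt\delta$.

**Mobility.** Set
$$c_0=\frac1{200},\qquad\tau=\frac{fT}K,\qquad\omega=\log(e\tau),\qquad\pi=\frac{c_0f}{\chi n\tau},\qquad\pi'=(1+\chi)\pi.$$
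Since $\chi\ge f/n$, we have $\pi\le c_0$. Each sample equals $\sigma/\sqrt{2\pi}$ with probability $\pi$ in scenario 0 and $\pi'$ in scenario 1, and is zero otherwise. Assumption 1 holds, and
$$g^2=\frac{\chi^2\pi\sigma^2}2=\frac{c_0\chi K\sigma^2}{2nT}.$$
Scenario 1 has no adversary. We construct an adversary in scenario 0 that imitates it.

*Step 1: coupling the numbers of spikes.* Couple $X\sim\mathrm{Bin}(n,\pi)$ and $X'\sim\mathrm{Bin}(n,\pi')$ by their quantiles, so that $X\le X'$. We claim that
$$\Pr(X'>X+f)\le ec_0/T. \tag{7}$$

Let $k_*=\lfloor f\omega/\chi\rfloor+1$. For $0\le k\le n$, let $\varrho(k)=\Pr(X'=k+f)/\Pr(X=k)$. The odds ratio of $\pi'$ to $\pi$ is $1+\chi/(1-\pi')\le1+2\chi$, so
$$\varrho(k+1)\le(1+2\chi)\frac{k+1}{k+f+1}\,\varrho(k).$$
Thus $\varrho$ is nonincreasing on $[0,f/(2\chi)]$. For $f/(2\chi)\le k\le\min\{k_*,n\}$, the binomial formula gives
$$\varrho(k)\le(4n\pi/k)^fe^{\chi k}\le(8c_0/\tau)^f(e^2\tau)^f\le1/2.$$
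From $k_*$ on, consecutive probabilities of $X'$ have ratio at most $4n\pi/k_*\le1/2$. Therefore
$$\Pr(X'\ge k_*+f)\le2\Pr(X'=k_*+f)\le\Pr(X\ge k_*).$$

Subtract the probability mass function of $\min\{X,k_*\}$ from that of $\min\{X'-f,k_*\}$. By the preceding bounds, the difference is first nonnegative and then nonpositive. It sums to zero, so
$$\Pr(X'\ge k+f)\le\Pr(X\ge k)\qquad\text{for all }k\le k_*.$$
Under the quantile coupling, $X<k_*$ therefore implies $X'\le X+f$.

If $\chi\le f\omega^2/\log(eT)$, then
$$\Pr(X\ge k_*)\le(en\pi/k_*)^{k_*}\le(e^2c_0e^{-\omega})^{k_*}\le e^2c_0e^{-f\omega^2/\chi}\le ec_0/T.$$
Otherwise $\chi=f/n$, so $k_*>n$ and this probability is zero. This proves (7).

*Step 2: an ideal adversary.* The adversary draws an infinite list of independent uniform worker indices. In each round, it observes the number $X$ of spikes and draws $X'$ from the coupling. It then reads further entries of the list, giving a spike to each listed worker that has none, until there are $X'$ spikes.

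Given $X'$, the resulting set of spikes is uniform, and different rounds are independent. The observations thus have exactly the law of scenario 1.

Let $\phi(k)=\sum_{j=0}^{k-1}n/(n-j)$. The expected number of entries read in a round is $\mathbb E\phi(X')-\mathbb E\phi(X)$. For $q\le1/2$,
$$\frac d{dq}\mathbb E\phi(\mathrm{Bin}(n,q))=n^2\,\mathbb E\frac1{1+\mathrm{Bin}(n-1,1-q)}\le\frac n{1-q}\le2n.$$
So the number $U_t$ of entries read by the end of round $t$ satisfies $\mathbb EU_T\le2nT\chi\pi=2c_0K$.

*Step 3: respecting the budget.* The actual adversary follows the ideal one until a round would have $X'>X+f$ or $U_t>K/3$. From that round on, it keeps its faulty set fixed and alters nothing. By (7) and Markov's inequality, this happens with probability at most $(e+6)c_0<1/4$.

Split the list into consecutive groups of $f$ entries. If $\lfloor U_t/f\rfloor=\lfloor U_{t-1}/f\rfloor$, let $F_t$ be the workers in the current group, which contains every entry read in round $t$. Otherwise, let $F_t$ be the at most $f$ workers whose samples are altered.

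The number of successive sets is at most $1+2\lfloor K/(3f)\rfloor\le K/f$. In particular, there are at most $K$ break-ins. ∎

## Appendix B: Deferred Proofs for Theorem 2

### B.1 A preliminary lemma

**Lemma 6.** *Let $\varepsilon^1,\dots,\varepsilon^n$ be independent random vectors with $\mathbb E\|\varepsilon^i\|^2\le v$. There is a decomposition $\varepsilon^i=\varepsilon^i_1+\varepsilon^i_2$ such that $\sum_i\|\varepsilon^i_1\|^2\le2nv$ always, and $\kappa:=\sum_i\|\varepsilon^i_2\|$ satisfies $\mathbb E\kappa^2\le2nv$.*

*Proof.* Let $(\varepsilon_1^i)$ be a nearest point to $(\varepsilon^i)$ in the set $\{(y^i):\sum_i\|y^i\|^2\le2nv\}$, for the norm $\sum_i\|y^i\|$. The distance $\kappa$ is 1-Lipschitz in each $\varepsilon^i$, so the Efron–Stein inequality gives $\mathrm{Var}\,\kappa\le nv$. Markov's inequality gives $\Pr(\kappa>0)\le1/2$, so $(\mathbb E\kappa)^2\le\mathbb E\kappa^2/2$ by Cauchy–Schwarz. Hence $\mathbb E\kappa^2\le2\,\mathrm{Var}\,\kappa$. ∎

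### B.2 Proof of Lemma 1

*Positive definiteness.* The completion satisfies $X^i_r=Y^i_r$ for $i\in A$, and $X_r^\top u=Y_r^\top\Pi u$ for $u\in V$. Active sets only shrink within an epoch, so the rows in $A$ have never been changed by a completion. Since $\mathrm{spr}_A(Y)\le\Lambda$ after filtering, the form before the update satisfies
$$P(u)\ge\Lambda\|u\|^2+\|Y_r^\top u\|^2\qquad(u\in V_A).$$
Take a nonzero $u\in V$. If $\Pi u=0$, then $X_r^\top u=0$. Otherwise $\|X_r^\top u\|^2<P(\Pi u)\le P(u)$. So $P$ stays positive definite, and within each epoch
$$\sum_r\|X_r^\top u\|^2\le2\Lambda\|u\|^2\qquad(u\in V). \tag{8}$$

*Alarms.* Consider a filtering step in a block of $J$, in an epoch that started inside $J$. Put $z_i=\langle y^i-\bar y_H,v\rangle$, so that $\sum_{i\in H}z_i^2\le\lambda$. Let $m$ be the chosen median, shifted in the same way.

At least $n/2-p\ge\alpha n/2$ members of $H$ have $|z_i|\ge|m|$. Hence $nm^2\le2\lambda/\alpha$, and
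$$\sum_{i\in H}\tau_i=\sum_{i\in H}z_i^2+|H|m^2\le3\lambda/\alpha.$$
On the other hand, $\sum_{i\in A}w_i\tau_i\ge\beta\,\mathrm{spr}_A(Y)>\beta\Lambda$. So at most a fraction $\beta/2$ of the weight removed in this step comes from $H$.

Workers outside $H$ can lose at most $p$ in total. The total weight removed is therefore at most $p/(1-\beta/2)\le(1+\beta)p$. Such an epoch raises no alarm within $J$, so $J$ contains at most one alarm.

*Error.* Deleting the alarm, if any, leaves at most two intervals, each inside one epoch. Let $J'$ be one of them, and let $A$ be the active set at its end. Then
$$n-|A|\le\frac{1+\beta}{1-\beta}\,p\le(1+\alpha)p.$$
So $H'=H\cap A$ has size at least $\max\{n-3p,\alpha n/2\}$. Put
$$u=\frac{\mathbf 1}n-\frac{\mathbf 1_{H'}}{|H'|},\qquad u'=\frac{\mathbf 1_{H'}}{|H'|}-\frac{\mathbf 1_H}{|H|}.$$
For $r\in J'$ we have $\mathrm{trk}_r-\bar Y_{r,H}=X_r^\top u+Y_r^\top u'$, with $u\in V$ and $u'\in V_H$. By (8), the hypothesis and (5), the squared norms sum to at most
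$$4\Lambda\|u\|^2+2\lambda\|u'\|^2\lesssim\lambda f/n^2\lesssim\rho^2.\qquad∎$$

### B.3 Proof of Lemma 2

Condition on the history before block $r$, and write $\rho_m=\rho\sqrt m$.

*One interval.* Let $I$ be one of the $m$ intervals at level $m$. Worker $i$'s clean average over $I$ is $\mu_r+\varepsilon^i+b^i$. The $\varepsilon^i$ are independent and centered, with second moments at most $ms^2$. The heterogeneity terms satisfy $\sum_ib^i=0$ and $\sum_i\|b^i\|^2\le ns^2$.

Apply Lemma 6 and put $\eta_I=\kappa/n+\|\bar\varepsilon\|$. Then $\mathbb E\eta_I^2\le v_m:=6ms^2/n\le6\rho_m^2$. The $\eta_I$ at a given level are independent, because they depend only on disjoint sets of clean samples.

Call $I$ *crowded* if more than $f+h$ workers are faulty at some time in $I$. If $I$ is not crowded, choose a set $H$ of $n-p$ workers that avoids the faulty ones and those with the $h$ largest values of $\|\varepsilon^i_2\|$. Then
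$$\sum_{i\in H}\|\varepsilon^i+b^i\|^2\lesssim nms^2+\frac{\kappa^2}{h+1},\qquad\Big\|\sum_{i\notin H}(\varepsilon^i+b^i)\Big\|\lesssim s\sqrt{pnm}+\kappa.$$
The first bound and (6) control the distance from the trimmed mean to the average over $H$. The second controls the distance from that average to $\mu_r$, up to $2\|\bar\varepsilon\|$. So the trimmed mean on $I$ is within $C_0(\rho_m+\eta_I)$ of $\mu_r$, where $C_0$ depends only on $\nu$.

*Noise across levels.* Let $q_m$ be the $\lceil m/4\rceil$-th largest $\eta_I$ at level $m$, and define
$$Z_r:=\max_m\,q_m\mathbf 1\{q_m>14\rho_m\}.$$
For $m\le4$, we have $\mathbb Eq_m^2\le mv_m$. For $m\ge8$, a union bound gives $\Pr(q_m>x)\le(16v_m/x^2)^{m/4}$. Since $16v_m/(14\rho_m)^2\le1/2$, integrating this tail yields
$$\mathbb E\big[q_m^2\mathbf 1\{q_m>14\rho_m\}\big]\le64v_m2^{-m/4}.$$
Summing over $m$ gives $\mathbb EZ_r^2\lesssim s^2/n$.

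*One level.* A crowded interval contains at least $h+1$ break-ins, and a single round is never crowded. Let $m_*$ be the smaller of $B$ and the least power of two $m\ge1$ exceeding $4K_r/(h+1)$. Then $m_*\lesssim1+K_r/f$.

For $m\ge m_*$, fewer than $m/4$ intervals are crowded, and fewer than $m/4$ have $\eta_I>q_m$. So more than half of the $m$ points are within $\epsilon_m:=C_0(15\rho_m+Z_r)$ of $\mu_r$. The ball defining $\hat c_m$ has radius at most $2\epsilon_m$ and contains one of these points. Hence $\|\hat c_m-\mu_r\|\le3\epsilon_m$.

*Combining the levels.* Take $C_1=120C_0$. Suppose some level $m\ge m_*$ has $\rho_m\ge Z_r$, and let $m_0$ be the least such level. For $m\ge m_0$, we have $\|\hat c_m-\mu_r\|\le48C_0\rho_m$. By downward induction, no projection moves its argument at these levels, so $c_{m_0}=\hat c_{m_0}$.

The remaining steps move by at most $C_1\sum_{m<m_0}\rho_m\lesssim\rho_{m_0}$ in total. The final error is thus $\lesssim\rho_{m_0}\le\max\{\rho_{m_*},\sqrt2Z_r\}$.

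If there is no such level, then $\rho_B<Z_r$. In that case both $\|c_B-\mu_r\|$ and $\|c_1-c_B\|$ are $\lesssim Z_r$. ∎

### B.4 Proof of Lemma 3

(a) The increment of $\Psi$ equals
$$\Phi(E)=\psi\log\mathbb E_ue^{\|E^\top u\|^2/\psi},$$
where $u\in\{\pm1\}^n$ has probability proportional to $e^{u^\top Gu/\psi}$. The function $\Phi$ is convex. Symmetrization therefore gives $\mathbb E\Phi(E)\le\mathbb E\Phi(2\,\mathrm{Diag}(\varsigma)E)$, where $\varsigma$ is an independent vector of uniform signs.

Split the rows of $E$ by Lemma 6. Then
$$\|2E^\top\mathrm{Diag}(\varsigma)u\|^2\le8\Big\|\sum_i\varsigma_iu_i\varepsilon^i_1\Big\|^2+8\kappa^2.$$
Let $v=2ns^2$, so that $8/\psi=1/(4v)$, and let $z$ be a standard Gaussian vector. For fixed $E$ and $u$,
$$\mathbb E_\varsigma e^{\|\sum_i\varsigma_iu_i\varepsilon_1^i\|^2/(4v)}=\mathbb E_z\mathbb E_\varsigma e^{\langle z,\sum_i\varsigma_iu_i\varepsilon^i_1\rangle/\sqrt{2v}}\le\mathbb E_ze^{\sum_i\langle z,\varepsilon^i_1\rangle^2/(4v)}\le\sqrt2.$$
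The last step is Jensen's inequality with weights $\|\varepsilon^i_1\|^2/v$. By concavity of the logarithm,
$$\mathbb E\Phi(E)\le8\,\mathbb E\kappa^2+\psi\log\sqrt2\le\psi.$$

(b) Let $u'\in\{\pm1\}^n$ have independent coordinates and mean $u$. Its Kullback–Leibler divergence from the uniform law is at most $\|u\|^2$. Jensen's inequality and the Donsker–Varadhan inequality give
$$u^\top Gu\le\mathbb E\,u'^\top Gu'\le\Psi(G)+\psi\|u\|^2.$$

(c) We use a variant of the Pietsch factorization argument (see [18]). Write $G=EE^\top$, with rows $E^i$. Let $U$ be any matrix whose $n$ rows have norms $m_i\le1$. Choose $W$ with $\|W\|_F=1$ and $\langle W,E^\top U\rangle=\|E^\top U\|_F$. For a standard Gaussian vector $z$,
$$\|E^\top U\|_F\le\sum_im_i\|W^\top E^i\|=\sqrt{\pi/2}\ \mathbb E_z\sum_im_i|\langle Wz,E^i\rangle|.$$
The last sum equals $\langle Wz,E^\top u\rangle$ for some $u$ with $u_i=\pm m_i$. By (b) and $\mathbb E\|Wz\|\le1$,
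$$\|E^\top U\|_F^2\le2\Big(\Psi(G)+\psi\sum_im_i^2\Big).$$
Taking $\Sigma=UU^\top$, this says that
$$\max\{\langle\Sigma,G-2\psi I\rangle:\ \Sigma\succeq0,\ \Sigma_{ii}\le1\}\le2\Psi(G).$$
The program is strictly feasible, so its dual attains the same value. The dual minimizes $\sum_id_i$ subject to $d_i\ge0$ and $\mathrm{Diag}(d_1,\dots,d_n)\succeq G-2\psi I$. ∎

### B.5 Proof of Lemma 4

*The partition.* Let $\ell_0=\lfloor s^2/\zeta^2\rfloor\ge1$, which is infinite if $\zeta=0$. Cut the blocks into consecutive *stretches*. Within a stretch, accumulate $G=\sum_rE_rE_r^\top$ from zero. End the stretch when its length reaches $\ell_0$ or when $\Psi(G)>f\psi$. In the second case, declare its last block exceptional.

The increments of $\Psi$ are nonnegative. By Lemma 3(a), their conditional means are at most $\psi$. So the expected number of these exceptional blocks is at most $R/f$, and the expected number of stretches is at most $1+R/\ell_0+R/f$.

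Also declare exceptional each block with more than $h$ break-ins. There are at most $K/(h+1)$ of these. Within each stretch, cut the runs of remaining blocks greedily into maximal intervals with at most $h$ break-ins. These are the calm intervals.

The two intervals on either side of a greedy cut together contain more than $h$ break-ins. There are thus at most $2K/(h+1)$ such cuts. Since $K\ge f$, the claimed count follows.

*Properties of a calm interval.* Let $J$ be calm, and now put $G=\sum_{r\in J}E_rE_r^\top$. By monotonicity, $\Psi(G)\le f\psi$. In Lemma 3(c), at most $h$ indices then have $d_i>2f\psi/(h+1)$. At most $f+h$ workers are faulty during $J$. Choose a set $H$ of $n-p$ workers avoiding both groups.

For $i\in H$, we have $Y^i_r=\mu_r+E^i_r+b^i_r$, where $b^i_r=\nabla Q^{(i)}(x_r)-\mu_r$. The matrix of all $b^i_r$ with $r\in J$ has squared Frobenius norm at most $\ell_0n\zeta^2\le ns^2$, and it is zero if $\zeta=0$. Hence
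$$\mathrm{spr}_H(Y_J)\le4\psi\Big(1+\frac f{h+1}\Big)+2ns^2\le\lambda.$$

Finally, let $u=n\mathbf 1_H/|H|-\mathbf 1$. Then $u\in[-1,1]^n$ and $\|u\|^2\le2p$. Since $\sum_ib^i_r=0$,
$$\bar Y_{r,H}-\mu_r-\bar E_r=\frac1n\sum_iu_i(E^i_r+b^i_r).$$
By Lemma 3(b), the squared norms of these vectors sum over $J$ to at most
$$\frac2{n^2}\big(f\psi+2p\psi+2pns^2\big)\lesssim\rho^2.\qquad∎$$

## Appendix C: Proof of Theorem 3

### C.1 Proof of Lemma 5

An epoch that starts inside $J$ has $H\subseteq A_t$ for all its rounds in $J$. Hence $J$ contains at most one alarm.

Within an epoch, the sets $A_t$ shrink. Since $2(n-p)>n$, any two members of $A_t$ are both within $\Gamma$ of some common worker. They are therefore within $2\Gamma$ of each other, in the seminorm of the epoch up to round $t$.

The interval $J'$ lies in one epoch. Let $I$ be that epoch up to the end of $J'$, let $A$ be the active set at that time, and fix $j\in A\cap H$. Define
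$$d^i_t=(\tilde g^i_t-\tilde g^j_t)\mathbf 1\{i\in A_t\},\qquad w_t=\hat g_t-\tilde g^j_t.$$
Each worker is active on a prefix of $I$, so $N_I(d^i)\le2\Gamma$. Also $|A_t|w_t=\sum_id^i_t$, which we rewrite as
$$nw_t=\sum_id^i_t+\sum_{i\notin A}w_t\mathbf 1\{i\notin A_t\}. \tag{9}$$
The last sum has at most $p$ terms, each a restriction of $w$ to an interval. Thus $nN_I(w)\le2n\Gamma+pN_I(w)$, and so $N_I(w)\le4\Gamma$. Using (9) again,
$$N_I\Big(w-\frac1n\sum_{i\in A\cap H}d^i\Big)\le\frac{2p\cdot2\Gamma+p\cdot4\Gamma}n=\frac{8p\Gamma}n.$$

On $J'$, consider the sequence
$$\frac1{|H|}\sum_{i\in H}(\tilde g^i-\tilde g^j)-\frac1n\sum_{i\in A\cap H}d^i.$$
It is a nonnegative combination of the sequences $\tilde g^i-\tilde g^j$, $i\in H$, with coefficients summing to $1-|A\cap H|/n\le2p/n$. Its seminorm is at most $2p\Gamma/n$, and the triangle inequality finishes the proof. ∎

### C.2 The aggregation error

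Define
$$\xi^i_t=g^i_t-\nabla Q(x_t),\qquad e_t=\hat g_t-\nabla Q(x_t),\qquad o_t=e_t-\bar\xi_t,\qquad\omega=\sigma\sqrt{\delta\ell}.$$
Then $p\Gamma/n\lesssim\omega$. The sequence $\bar\xi_t$ is a martingale difference sequence with variance at most $\sigma^2/n$.

*A single round.* Let $V_t=\sum_i\|\xi^i_t\|^2$, so that $\mathbb EV_t\le2n\sigma^2$. In every round,
$$\|o_t\|^2\lesssim\omega^2+fV_t/n^2. \tag{10}$$
At an alarm, this follows from (6) and (5), applied to any $n-p$ non-faulty workers. In other rounds, the active messages have diameter at most $2\Gamma$. So $\hat g_t$ is within $2\Gamma f/|A_t|$ of the average over $A_t\setminus F_t$, and (5) applies to that set.

*Stretches.* Let $\Phi(I)=\sum_iN_I(\xi^i)^2$. Cut the rounds into consecutive stretches. End a stretch $I$ when its length reaches $\ell$ or when $\Phi(I)>n\ell\sigma^2$. In the second case, declare its last round exceptional. The ends of the stretches are stopping times.

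Split $\xi^i_t$ into centered noise $\varepsilon^i_t$ and heterogeneity $b^i_t$. The vector $u_t$ is determined before round $t$, and $a_t,\|u_t\|\le1$. Conditionally on the start of a stretch $I$, Doob's maximal inequality for the stopped sums gives
$$\mathbb E\sum_iN_I(\varepsilon^i)^2\lesssim n\sigma^2\,\mathbb E|I|.$$
By Cauchy–Schwarz,
$$\sum_iN_I(b^i)^2\le9n\zeta^2|I|^2\le9n\sigma^2|I|.$$
Hence $\mathbb E\sum_I\Phi(I)\lesssim n\sigma^2T$. The expected numbers of exceptional rounds and of stretches are therefore both $\lesssim T/\ell$.

*Calm intervals.* Delete the exceptional rounds. Cut each stretch greedily into maximal intervals during which at most $f+h$ distinct workers are faulty. Each cut can be charged to $h+1$ break-ins, made after the first round of the preceding interval and no later than the first round of the next. These charges are disjoint, so there are $\lesssim K/f\le T/\ell$ cuts.

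Each resulting interval $J$ has $\Phi(J)\le n\ell\sigma^2$. So at most $h$ workers have $N_J(\xi^i)>\Gamma/2$. Choose a set $H$ of $n-p$ workers avoiding these and the faulty ones. Lemma 5 applies to $J$ and $H$. By (5) and Cauchy–Schwarz,
$$N_J(\bar\xi_H-\bar\xi)\lesssim\frac{\sqrt f}n\sqrt{\Phi(J)}\le\omega.$$
Thus $N_{J'}(o)\lesssim\omega$ on each of the at most two intervals $J'$ left after deleting the alarm in $J$, if any.

*Summing.* We have partitioned $[T]$ into these intervals $J'$ and single rounds. The expected number of parts is $\lesssim T/\ell$. For a single round, use $N_{\{t\}}(o)\le3\|o_t\|$ and (10). Summing over all parts $J$,
$$\mathbb E\sum_JN_J(o)^2\lesssim\frac T\ell\,\omega^2+\delta\sigma^2T\lesssim\delta\sigma^2T.$$
This bound and Cauchy–Schwarz give
$$\mathbb E\sum_t\|e_t\|^2\lesssim\delta\sigma^2T,\qquad\mathbb E\sum_JN_J(o)\lesssim T\sigma\sqrt{\delta/\ell}. \tag{11}$$

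### C.3 Final step

Let $x^*$ minimize $Q$, and put $d_t=\|v_t-v_{t-1}\|$. We have $y_t-x_t=(a_t/W_t)(v_t-v_{t-1})$ and $a_t^2/W_t\le2/T$. Assumption 3 and convexity give
$$W_tQ(y_t)\le W_{t-1}Q(y_{t-1})+a_tQ(x^*)+a_t\langle\nabla Q(x_t),v_t-x^*\rangle+\frac LTd_t^2+Md_t.$$
The projection step gives
$$2\gamma a_t\langle\hat g_t,v_t-x^*\rangle\le\|v_{t-1}-x^*\|^2-\|v_t-x^*\|^2-d_t^2.$$

Substitute $\nabla Q(x_t)=\hat g_t-e_t$. Use $L/T\le1/(4\gamma)$ and
$$(M+\|e_t\|)d_t-\frac{d_t^2}{4\gamma}\le\gamma(M+\|e_t\|)^2.$$
Summing over $t$ yields
$$W_T\big(Q(y_T)-Q(x^*)\big)\le\frac{D^2}{2\gamma}+\gamma\sum_t(M+\|e_t\|)^2+\sum_ta_t\langle e_t,x^*-v_{t-1}\rangle.$$

In the last sum, the contribution of $\bar\xi_t$ has mean zero. Since $x^*-v_{t-1}=(x^*-v_0)-Du_t$, the contribution of $o_t$ is at most $D\sum_JN_J(o)$. By (11), the bound $W_T\ge T/2$ and the choice of $\gamma$,
$$\mathbb EQ(y_T)-Q(x^*)\lesssim\frac{LD^2}{T^2}+\frac{(M+\sigma\sqrt\delta)D}{\sqrt T}+\sigma D\sqrt{\frac\delta\ell}.$$
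Finally, $\delta\le K/n$ and $1/\ell\le2K/(fT)+2\zeta^2/\sigma^2$. These two bounds give Theorem 3. ∎
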